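# Segmentations with Rearrangements: A Constant-Factor Bicriteria Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In segmentation with rearrangements, a sequence of $n$ points may be reordered by $C$ operations before it is cut into $k$ segments. The operations are either all adjacent swaps or all single-element moves. Gionis and Terzi, who introduced the problem, proved that with swaps the error has no finite approximation ratio unless P = NP. We show that a constant-factor increase of the budget removes this obstacle. For either operation, and in any metric space, a deterministic polynomial-time algorithm finds a solution with at most $k$ segments and $O(C)$ operations whose $E_p$ error is within a constant factor of the optimum for budget $C$. The constants depend only on the fixed exponent $p$. We also strengthen the hardness result. Unless P = NP, even in one dimension there is no finite ratio for swaps with $n^{1-\varepsilon}$ extra segments and operations, for any fixed $\varepsilon>0$. The same holds for moves with $(1+\varepsilon_0)k$ segments and $(1+\varepsilon_0)C$ operations, for some constant $\varepsilon_0>0$.

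## 1 Introduction

A segmentation summarizes a sequence by cutting it into $k$ contiguous pieces and keeping one representative per piece. When the order of the data is reliable, dynamic programming finds the best such summary. When it is not, a few displaced points can dominate the error. Think of a server that logs readings from a machine switching between operating modes. A delayed reading lands in the segment of the wrong mode, where it either causes a large error or uses up two additional segments. It would be better to return the reading to its place.

Gionis and Terzi [10] formalized this as the SEGMENTATION WITH REARRANGEMENTS problem: minimize the error of a $k$-segmentation after at most $C$ swaps, or at most $C$ moves. They proved that the version with swaps has no finite approximation ratio unless P = NP, even for one-dimensional data. For moves they proved NP-hardness in dimension at least two. Their algorithmic theorem solves a rearrangement subproblem in which the segments and representatives are fixed in advance, and their methods for the full problem are heuristics.

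In this paper we determine, up to constant factors, how much budget is needed to make the full problem approximable.

- **Algorithm (Theorem 5.2).** For both operations and every fixed integer $p\ge1$, a solution with at most $k$ segments, $O(C)$ operations and error $O(1)$ times the optimum can be found in polynomial time. The points may lie in any metric space, and the constants do not depend on $n$, $k$, $C$ or the dimension. To our knowledge this is the first approximation guarantee for the full problem.
- **Hardness (Theorems 4.1 and 4.2).** Assume P ≠ NP. For moves, some constant-factor increase of the budget is necessary, even in one dimension and even with slightly more segments. For swaps, the inapproximability of [10] survives an additive slack of $n^{1-\varepsilon}$ in both resources.

The main difficulty is to use no extra segments. The problem contains $k$-median and $k$-means clustering, which suggests the primal-dual method. However, two points served by one long segment may be far apart in time, so the triangle inequality on which that method relies fails. We therefore apply the method only to short segments, and use its dual variables as penalties in an exact dynamic program for the long ones. With a suitable threshold between short and long, the two parts fit together without any loss in the number of segments.

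The contribution is theoretical. The constants and the degree of the running time are large, and we report no experiments.

Section 2 discusses earlier work and Section 3 fixes the notation. The lower bounds are in Section 4 and the algorithms in Section 5. Section 6 concludes.

## 2 Related work

Segmentation without rearrangements is solved exactly by Bellman's dynamic program [2], and faster approximations are known [11, 15]. Variants limit the number of distinct representatives [9] or discard outlying points [12]. In these problems no point has to be transported to another segment.

With an unlimited budget the problem is ordinary clustering. We follow the scheme of Jain and Vazirani [13] for $k$-median: put a price on each cluster, solve the priced problem by uniform dual growth without losing a factor on the prices, and combine the solutions for two nearby prices. Facility location with penalties for unserved points was studied by Charikar et al. [3].

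At the other extreme, suppose that $k$ is the number of distinct values and the error must be zero. With moves this is convex recoloring of strings, for which Moran and Snir [14] gave a 2-approximation. They charge each color the symmetric difference between its positions and an interval. Our blocks in Section 5.1 extend this idea to errors and to swaps. The complementary maximization problem, LONGEST RUN SUBSEQUENCE, has a 2-approximation [5] and was proved APX-hard by Dondi and Sikora [6]. Our Theorem 4.2 uses the vertex gadget of their reduction. With swaps, the zero-error problem is one-sided crossing minimization for stars, and Lemma 5.1 is a form of the median heuristic of Eades and Wormald [7]. We also use the comparison between inversions and displacement of Diaconis and Graham [4].

The specialized algorithms for these extreme cases have much better constants than ours, and we do not improve on them. What is new is the simultaneous control of the error, the budget and the number of segments.

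## 3 Problem formulation

Let $T=(t_1,\dots,t_n)$ be a sequence in a metric space with distance $d$. We identify each element with its position in $[n]=\{1,\dots,n\}$. Fix an integer $p\ge1$ and write $\delta(x,y)=d(x,y)^p$. By convexity,

$$\delta(x_0,x_r)\le r^{p-1}\sum_{i=1}^r\delta(x_{i-1},x_i).\tag{3.1}$$

We put $\omega=3^{p-1}$. Constants hidden in $O(\cdot)$ depend only on $p$.

A *swap* exchanges two adjacent elements. A *move* removes one element and reinserts it anywhere. One type of operation is fixed throughout. The swap distance between two orders is the number of pairs on which they disagree. The move distance is the least number of elements whose deletion makes them equal.

A *solution* $S$ is an order of $[n]$, cut into $h(S)$ nonempty contiguous segments, with a representative for each segment. Let $\mathrm{ops}(S)$ be the distance of this order from the input order. If $\mu(j)$ is the representative of the segment containing $j$, let

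$$\mathrm{err}(S)=\sum_{j=1}^n\delta(t_j,\mu(j)).$$

The error $E_p$ of [10] is $\mathrm{err}^{1/p}$.

**Problem 1 (SEGMENTATION WITH REARRANGEMENTS).** *Given $T$ and integers $k\ge1$ and $C\ge0$, minimize $\mathrm{err}(S)$ subject to $h(S)\le k$ and $\mathrm{ops}(S)\le C$.*

We denote the optimum by $\mathrm{OPT}(k,C)$.

A solution is *discrete* if its representatives are input points. Replacing each representative by the nearest point of its segment multiplies $\mathrm{err}$ by at most $2^p$. Our algorithms produce discrete solutions and use only the numbers $\delta(t_i,t_j)$, which we assume are given as rationals. Irrational Euclidean distances can be rounded up to multiples of a rational number below the least positive distance. This preserves the triangle inequality and at most doubles each distance.

## 4 Problem complexity

An algorithm with any finite approximation ratio must return error zero whenever $\mathrm{OPT}(k,C)=0$. We show that this remains hard with additional segments and operations. The first result amplifies the reduction of [10].

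**Theorem 4.1.** *Fix $0<\varepsilon<1$ and consider swaps. Unless P = NP, no polynomial-time algorithm finds, for every one-dimensional instance with $\mathrm{OPT}(k,C)=0$, a zero-error solution with at most $k+n^{1-\varepsilon}$ segments and $C+n^{1-\varepsilon}$ swaps.*

*Proof.* GROUPING BY SWAPPING asks whether $K$ swaps can make the occurrences of every symbol of a given string contiguous. It is NP-complete [8]. Let the string have length $\ell$, and assume $K\le\ell^2$. Concatenate $m$ copies of it over disjoint sets of integers, where $m$ is the least integer above $((K+2)\ell)^{1/\varepsilon}$. Let $k$ be the number of distinct integers and let $C=mK$. Then $s=n^{1-\varepsilon}$ satisfies $s<m/(K+2)$.

For a yes-instance, $\mathrm{OPT}(k,C)=0$. For a no-instance, a zero-error solution with at most $k+s$ segments splits at most $s$ symbols. It therefore groups at least $m-s$ copies completely, and each of these has at least $K+1$ inverted pairs. The number of swaps is at least $(m-s)(K+1)>C+s$. □

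For moves a stronger statement holds.

**Theorem 4.2.** *Consider moves. There is a constant $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm finds, for every one-dimensional instance with $\mathrm{OPT}(k,C)=0$, a zero-error solution with at most $(1+\varepsilon_0)k$ segments and $(1+\varepsilon_0)C$ moves.*

*Proof.* For some $\eta>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within $1+\eta$ [1]. Take a cubic graph with $N$ vertices and edge set $E$. For each vertex $v$, with incident edges $e,f,g$, write the word $v\,e\,f\,g\,v\,s_v$, where $s_v$ is a new separator. Concatenate these words and encode the $k=7N/2$ symbols by distinct integers. Call a set $D$ of positions *clearing* if equal symbols are adjacent once $D$ is deleted.

Given a vertex cover $U$, delete one copy of each $v\in U$. Also delete one copy of each edge, keeping a copy that lies in the word of a vertex of $U$. This is a clearing set. Moving each deleted element next to its twin shows that $\mathrm{OPT}(k,|E|+|U|)=0$.

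Conversely, let $D$ be clearing and let $U_0$ be the set of vertices with a copy in $D$. Charge each edge to one of its copies in $D$, if there is one. Otherwise charge it to a separator between its two copies, which must be in $D$. No separator is charged twice, because the two copies are the nearest surviving positions on its two sides. An edge with no endpoint in $U_0$ has both copies in $D$, and only one is charged. So adding to $U_0$ one endpoint of each uncovered edge gives a vertex cover of size at most $|D|-|E|$.

Now run the supposed algorithm with $C=|E|+q$ for each $q\le N$. When $q$ is the size of a minimum cover, we have $q\ge N/2$, and hence $C\le4q$ and $k\le7q$. The output splits at most $\varepsilon_0k$ symbols between two segments. The moved elements, together with one copy of each split symbol, form a clearing set. We obtain a cover of size at most $q+\varepsilon_0(C+k)\le(1+11\varepsilon_0)q$. Take $\varepsilon_0=\eta/11$. □

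## 5 Algorithms

All solutions constructed in this section are discrete. We first move the budget into the objective. For a rational $\lambda>0$, let

$$\Phi(S)=\mathrm{err}(S)+\lambda\,\mathrm{ops}(S),$$

and let $\Phi^*$ be the minimum of $\Phi$ over discrete solutions with at most $k$ segments.

Section 5.1 replaces $\Phi$ by a cost that is a sum over segments. Section 5.2 treats the problem in which each segment has a price, and Section 5.3 restores the bound of $k$ segments. Section 5.4 assembles the algorithm.

### 5.1 Blocks and plans

For $x\ge0$, let $\tau(x)=\lambda x$ for swaps and $\tau(x)=\lambda\min\{x,1\}$ for moves. In both cases $\tau$ is nondecreasing, concave and subadditive, with $\tau(0)=0$.

For a nonempty interval $I\subseteq[n]$, define

$$\partial_I(j)=\begin{cases}\mathrm{dist}(j,I),&j\notin I,\\ \mathrm{dist}(j,\mathbb Z\setminus I),&j\in I.\end{cases}$$

A *block* is a triple $B=(P,I,\mu)$, consisting of a possibly empty set $P\subseteq[n]$ of *members*, a nonempty interval $I$, and an input point $\mu$. Its cost is

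$$\mathrm{cost}(B)=\sum_{j\in P}\delta(t_j,\mu)+\sum_{j\in P\triangle I}\tau(\partial_I(j)).$$

The *connection cost* of a position $j$ to $B$ is

$$c(j,B)=\delta(t_j,\mu)+\tau(\mathrm{dist}(j,I)).$$

It does not depend on $P$. Adding a new member $j$ changes the cost of $B$ by

$$\begin{cases}c(j,B),&j\notin I,\\ c(j,B)-\tau(\partial_I(j)),&j\in I.\end{cases}\tag{5.1}$$

The cost of a family of blocks is the sum of their costs. A *plan* is a family of blocks whose member sets partition $[n]$. Its intervals may overlap.

To compare plans with solutions we need a lemma on swaps. For $P\subseteq[n]$ put

$$g(P)=\sum_{m\notin P}\min\bigl\{|\{j\in P:j<m\}|,\ |\{j\in P:j>m\}|\bigr\}.$$

**Lemma 5.1.** *Given a partition of $[n]$, making every part contiguous requires at least $\frac12\sum_Pg(P)$ swaps. Listing the parts in the order of their medians requires at most $2\sum_Pg(P)$ swaps.*

*Proof.* An element $m\notin P$ must be inverted with all elements of $P$ on one of its two sides. Summing over $P$ and $m$ counts each inverted pair at most twice. This gives the lower bound.

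Let $r_P\in P$ be a median of $P$. Then $g(P)$ is the number of pairs $(j,m)$ with $j\in P$, $m\notin P$, and $m$ between $j$ and $r_P$. Call these pairs *counted*. Keep the input order inside each part. Take parts $P,Q$ with $r_P<r_Q$, and let $G$ be the number of counted pairs with one element in each of them.

An inversion between these parts is a pair $i<j$ with $i\in Q$ and $j\in P$. It is counted if $i>r_P$ or $j<r_Q$. There remain $xy$ inversions, where $x=|\{i\in Q:i<r_P\}|$ and $y=|\{j\in P:j>r_Q\}|\le|P|/2$.

Every pair $i\in Q$, $j'\in P$ with $i,j'\le r_P$ is counted: in $g(P)$ if $j'<i$, and in $g(Q)$ otherwise. There are at least $x|P|/2$ such pairs, so $xy\le G$. The two parts thus have at most $2G$ inversions. Summing over pairs of parts completes the proof. □

**Lemma 5.2.**

*(a) For every discrete solution $S$ there is a plan with $h(S)$ blocks and cost at most $4\Phi(S)$, in which the intervals of length greater than one are pairwise disjoint.*

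*(b) From a plan with $b$ blocks and cost $\Gamma$ one can compute in polynomial time a solution $S$ with $h(S)\le b$ and $\Phi(S)\le4\Gamma$.*

*Proof.* (a) Each segment gives a block with the same members and representative.

For swaps, let $\pi(j)$ be the final position of $j$ and take $I=\pi(P)$. Each $j\in P\triangle I$ has $\partial_I(j)\le|j-\pi(j)|$, and each $j$ lies in at most two such symmetric differences. A swap displaces two elements by one position, so $\sum_j|j-\pi(j)|\le2\,\mathrm{ops}(S)$. The bound follows.

For moves, let $I$ be the smallest interval containing the unmoved members of $P$. These intervals are disjoint. If all members are moved, let $I$ consist of one member. Only moved elements occur in the sets $P\triangle I$, and each occurs at most twice.

(b) Each nonempty member set becomes a segment with the representative of its block.

For moves, leave $j$ in place if it lies in the interval of its own block and in no other interval. Among these elements, the members of each block are contiguous. Every other element is moved once, and contributes at least $\lambda$ to $\Gamma$ through a symmetric difference.

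For swaps, by Lemma 5.1 it suffices to show

$$g(P)\le2\sum_{j\in P\triangle I}\partial_I(j).\tag{5.2}$$

For each $m\notin P$, count the members of $P$ on the side of $m$ away from the midpoint of $I$. Consider the pairs $m<j$ with $j\in P$ and $m$ at or to the right of the midpoint. The other side is symmetric. There are three kinds of pairs.

- Both lie outside $I$. Each $j$ is in at most $\partial_I(j)$ such pairs.
- Both lie inside $I$. Each $m$ is in at most $\partial_I(m)$ such pairs.
- We have $m\in I$ and $j\notin I$. With $x$ choices of $m$ and $y$ choices of $j$, there are $xy\le x^2/2+y^2/2$ pairs. In each of the two sets the values of $\partial_I$ are distinct positive integers, so this is at most the sum of those values.

Adding the three bounds gives (5.2). □

### 5.2 The PRICE&SEGMENT algorithm

Let $z\ge\lambda$ be the price of a segment. Smaller prices are handled in Lemma 5.6. Let $L\ge1$ be the largest integer with $L\,\tau(L)\le z$, and put $\theta=\tau(L)$. Since $L+1\le2L$,

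$$L\theta\le z\le4L\theta.\tag{5.3}$$

A block is *short* if $|I|\le L$ and *long* otherwise.

The algorithm computes a number $\alpha_j\ge0$ for each position. Writing $\alpha(P)=\sum_{j\in P}\alpha_j$, these numbers satisfy

$$\alpha(P)\le z+\mathrm{cost}(B)\quad\text{for every short block }B=(P,I,\mu).\tag{5.4}$$

A short block is *tight* if equality holds.

A family $\mathcal L$ of long blocks, possibly empty, is *admissible* if its intervals are disjoint, its member sets are disjoint, and every member is within distance $L/2$ of the interval of its block. Let $R$ be the set of positions that are members of no block of $\mathcal L$, and define

$$\mathrm{val}(\mathcal L)=z|\mathcal L|+\mathrm{cost}(\mathcal L)+\alpha(R).$$

> **Algorithm 1.** PRICE&SEGMENT
>
> 1. **Price.** Start from $\alpha=0$ and raise all unfrozen $\alpha_j$ at the same rate. Freeze $j$ as soon as it is a member of a tight block. Record one such block as its *witness* $W_j$.
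> 2. **Segment.** Compute an admissible family $\mathcal L$ of minimum value, and its set $R$.
> 3. **Select.** Among the witnesses whose members all lie in $R$, choose a maximal family $\mathcal W$ with disjoint member sets.
> 4. **Attach.** Add each remaining position $j$ to a block $B\in\mathcal L\cup\mathcal W$ that minimizes $c(j,B)$.
> 5. **Rearrange.** Turn this plan into a solution by Lemma 5.2(b).

Step 1 preserves (5.4). It terminates because the block $(\{j\},\{j\},t_j)$ has cost zero. Witnesses stay tight, and every member $i$ of $W_j$ has $\alpha_i\le\alpha_j$.

**Lemma 5.3.** *Algorithm 1 can be implemented in polynomial time.*

*Proof.* Step 1 has at most $n$ freezing times. Fix an interval $I$ with $|I|\le L$, a representative $\mu$ and an unfrozen position $j$. The maximum of $\alpha(P)-\mathrm{cost}(P,I,\mu)$ over $P\ni j$ is found by deciding separately for each other position whether to include it. Until the next freezing time, this maximum is an increasing piecewise-linear function of time with at most $n$ breakpoints. We compute when it reaches $z$ and take the earliest time over all $(I,\mu,j)$. Each freezing time multiplies the common denominator of the numbers by at most $n$.

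In Step 2, suppose the intervals and representatives are fixed. Then each position chooses its cheapest option independently. A position between the midpoints of two consecutive intervals is at distance more than $L/2$ from all other intervals, so its contribution depends only on these two blocks. Likewise, a position beyond the first or last midpoint depends only on the first or last block. Step 2 is therefore a shortest-path computation in an acyclic graph on the $O(n^3)$ pairs $(I,\mu)$. The other steps are clearly polynomial. □

Passing through a short interval costs at most $\theta$. The next lemma shows that every position can afford this amount, which restores an approximate triangle inequality.

**Lemma 5.4.** *After Step 1 the following hold.*

*(a) $\alpha_j\ge\theta/3$ for every $j$.*

*(b) Every member $i$ of a tight block $B$ has $c(i,B)\le4\alpha_i$.*

*(c) If $i$ is a member of $W_j$, then $\tau(|i-j|)\le11\alpha_j$, and $c(j,B)\le\omega\,(11\alpha_j+c(i,B))$ for every block $B$.*

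*(d) $\alpha_j\le\max\{\alpha_m,\ c(j,W_m)\}$ for all $j,m$.*

*Proof.* Let $i$ be a member of a tight block $B=(P,I,\mu)$. Apply (5.4) to $B$ with $i$ removed. By (5.1),

$$c(i,B)\le\alpha_i\ \text{ if } i\notin I,\qquad c(i,B)\le\alpha_i+\theta\ \text{ if } i\in I.\tag{5.5}$$

(a) Suppose $\alpha_j<\theta$ and let $W_j=(P,I,\mu)$. By (5.5), each $i\in P\setminus I$ has $\tau(\mathrm{dist}(i,I))\le\alpha_j<\tau(L)$, so $\mathrm{dist}(i,I)<L$. Hence $|P|\le3L$, and $L\theta\le z\le\alpha(P)\le3L\alpha_j$.

(b) Combine (5.5) with (a).

(c) Let $I$ be the interval of $W_j$. Then

$$\tau(|i-j|)\le\tau(\mathrm{dist}(i,I))+\theta+\tau(\mathrm{dist}(j,I)).$$

Also $\tau(\mathrm{dist}(j,I'))\le\tau(|i-j|)+\tau(\mathrm{dist}(i,I'))$ for the interval $I'$ of $B$. Together with (3.1), these give

$$c(j,B)\le\omega\bigl(c(j,W_j)+\theta+c(i,W_j)+c(i,B)\bigr).$$

By (a) and (b), $c(j,W_j)+\theta+c(i,W_j)\le11\alpha_j$. Both claims follow.

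(d) If $j$ is a member of $W_m$, then $\alpha_j\le\alpha_m$. Otherwise apply (5.4) to $W_m$ with $j$ added, and use (5.1). □

Step 2 forbids a long block to have distant members. We show that little is lost, because their penalties are comparable to the cost of the block.

**Lemma 5.5.** *Let $B=(P,I,\mu)$ be any long block, and let $F=\{j\in P:\mathrm{dist}(j,I)>L/2\}$. Then $\alpha(F)\le170\,\omega\,\mathrm{cost}(B)$.*

*Proof.* By symmetry it suffices to prove $\alpha(F^+)\le85\,\omega\,\mathrm{cost}(B)$ for the part $F^+$ of $F$ to the right of $I$. Note that $\sum_{j\in F^+}c(j,B)\le\mathrm{cost}(B)$. Let $J$ consist of the last $L$ positions of $I$, and let

$$Y=\{m\in J\cap P:\ \delta(t_m,\mu)\le\theta\}.$$

*Case 1: $|Y|<L/2$.* Each $m\in J\setminus Y$ contributes at least $\min\{\theta,\tau(\partial_I(m))\}$ to $\mathrm{cost}(B)$. The function $\partial_I$ takes each value at most twice on $I$, so its $i$-th smallest value on $J\setminus Y$ is at least $i/2$. By concavity, $\tau(i/2)\ge i\theta/(2L)$ for $i\le L$. Summing over $i=1,\dots,|J\setminus Y|$ gives $\mathrm{cost}(B)\ge L\theta/16$.

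The short block $(F^+,J,\mu)$ costs at most $\mathrm{cost}(B)+L\theta$. By (5.3) and (5.4),

$$\alpha(F^+)\le5L\theta+\mathrm{cost}(B)\le81\,\mathrm{cost}(B).$$

*Case 2: $|Y|\ge L/2$.* The short block $(Y,J,\mu)$ costs at most $L\theta$, so $\alpha(Y)\le5L\theta$. Some $m\in Y$ therefore has $\alpha_m\le10\theta$, and then $c(m,W_m)\le40\theta$ by Lemma 5.4(b).

Let $j\in F^+$. We have $c(j,B)\ge\tau(L/2)\ge\theta/2$ and $|j-m|\le\mathrm{dist}(j,I)+L$. Hence

$$c(j,W_m)\le\omega\bigl(c(j,B)+\delta(\mu,t_m)+\theta+c(m,W_m)\bigr)\le\omega\bigl(c(j,B)+42\theta\bigr)\le85\,\omega\,c(j,B).$$

Also $\alpha_m\le20\,c(j,B)$. Lemma 5.4(d) now gives $\alpha_j\le85\,\omega\,c(j,B)$. Sum over $j\in F^+$. □

We can now state the guarantee for a given price. It is essential that $k$ and $h(S_z)$ have the same coefficient.

**Lemma 5.6.** *For every rational $z\ge0$ one can compute in polynomial time a solution $S_z$ with*

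$$\Phi(S_z)\le92\,\omega\,\bigl(684\,\omega\,\Phi^*+z\,(k-h(S_z))\bigr).\tag{5.6}$$

*For $z=0$ one may take the solution with $n$ singleton segments.*

*Proof.* The case $z=0$ is clear.

Suppose $0<z<\lambda$. Let $S_z$ minimize $\mathrm{err}+zh$ among discrete solutions that keep the input order; the classical dynamic program finds it. Let $S^*$ attain $\Phi^*$. A swap is a move, so all but at most $\mathrm{ops}(S^*)$ elements keep their relative order in $S^*$. Leave each exceptional element in its input position as a singleton segment. This adds at most $2\,\mathrm{ops}(S^*)$ segments and no error. Thus $\Phi(S_z)+zh(S_z)\le2\Phi^*+zk$, which implies (5.6).

For $z\ge\lambda$, let $S_z$ be the output of Algorithm 1.

*Bounding the value of $\mathcal L$.* Apply Lemma 5.2(a) to $S^*$. Keep the long blocks of this plan, and remove from each of them the members at distance more than $L/2$ from its interval. The resulting family is admissible, and no block has become more expensive. The penalties of the removed members are bounded by Lemma 5.5. The penalties of the members of each short block are bounded by (5.4). Since the plan has at most $k$ blocks and cost at most $4\Phi^*$,

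$$\mathrm{val}(\mathcal L)\le zk+(1+170\,\omega)\cdot4\Phi^*\le zk+684\,\omega\,\Phi^*.\tag{5.7}$$

*Bounding the cost of Step 4.* Let $R'\subseteq R$ be the set of positions attached in that step. For $j\in R'$, put $u_j=\tau(\partial_I(j))$ if $j$ lies in an interval $I$ of $\mathcal L$, and $u_j=0$ otherwise. Since $j$ is not a member of any block of $\mathcal L$, we have $\sum_{j\in R'}u_j\le\mathrm{cost}(\mathcal L)$.

Fix $j\in R'$. By the maximality of $\mathcal W$, some member $i$ of $W_j$ is already a member of a block $B=(P,I,\mu)\in\mathcal L\cup\mathcal W$ before Step 4.

- If $B\in\mathcal W$, then $c(i,B)\le4\alpha_i\le4\alpha_j$.
- If $B\in\mathcal L$, then transferring $i$ from $P$ to $R$ cannot decrease $\mathrm{val}(\mathcal L)$. By (5.1), $c(i,B)\le\alpha_i$ if $i\notin I$, and $c(i,B)\le\alpha_i+\tau(\partial_I(i))$ if $i\in I$. In the latter case, $\partial_I(i)\le|i-j|$ when $j\notin I$, and $\partial_I(i)\le|i-j|+\partial_I(j)$ when $j\in I$. So $\tau(\partial_I(i))\le11\alpha_j+u_j$ by Lemma 5.4(c).

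In all cases $c(i,B)\le12\alpha_j+u_j$. Lemma 5.4(c) then gives $c(j,B)\le\omega(23\alpha_j+u_j)$. By (5.1), the final plan has cost

$$\Gamma\le23\,\omega\,\bigl(\mathrm{cost}(\mathcal L)+\mathrm{cost}(\mathcal W)+\alpha(R')\bigr).$$

The blocks of $\mathcal W$ are tight and their member sets partition $R\setminus R'$. Hence $\alpha(R)=z|\mathcal W|+\mathrm{cost}(\mathcal W)+\alpha(R')$, and so

$$\Gamma\le23\,\omega\,\bigl(\mathrm{val}(\mathcal L)-z(|\mathcal L|+|\mathcal W|)\bigr).$$

Now (5.6) follows from (5.7) and Lemma 5.2(b). □

### 5.3 Merging segments

The number of segments of $S_z$ may jump over $k$ as $z$ changes. The next lemma interpolates across such a jump. It uses the solution with few segments to find cheap merges in the solution with many.

**Lemma 5.7.** *Let $S_1,S_2$ be discrete solutions with $h_1\le k<h_2$ segments, and let $a=(h_2-k)/(h_2-h_1)$. One can compute in polynomial time a solution $S$ with $h(S)\le k$ and*

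$$\Phi(S)=O\bigl(a\,\Phi(S_1)+(1-a)\,\Phi(S_2)\bigr).$$

*Proof.* If $a>1/2$, return $S_1$. Assume $a\le1/2$. Call the segments of $S_2$ *runs*, and number them $1,\dots,h_2$ in their order in $S_2$. Run $x$ has $w_x$ elements and representative $\nu_x$. For moves, let $M$ be the set of elements moved in $S_1$ or in $S_2$. The elements outside $M$ have the same relative order in both solutions.

*Choosing leaders.* Choose one element of each run as its *leader*. The *color* of run $x$ is the segment of $S_1$ containing its leader, and $\mu_x$ is the representative of that segment.

For swaps, let $N$ be the sum of $w_xw_y$ over the pairs $x<y$ whose leaders appear in the opposite order in $S_1$. For moves, let $N$ be the sum of $w_x$ over the runs whose leader is in $M$. Put

$$\Psi=\sum_xw_x\,\delta(\nu_x,\mu_x)+\lambda N.$$

If the leaders are independent and uniformly random, then $\mathbb E N\le\mathrm{ops}(S_1)+\mathrm{ops}(S_2)$. By (3.1), the first sum has expectation at most $2^{p-1}(\mathrm{err}(S_1)+\mathrm{err}(S_2))$. Each term of $\Psi$ depends on at most two leaders, so the method of conditional expectations finds leaders with

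$$\Psi\le2^{p-1}\bigl(\Phi(S_1)+\Phi(S_2)\bigr).$$

*Pairing runs.* Within each color, pair the first run with the second, the third with the fourth, and so on. This gives at least $(h_2-h_1)/2$ disjoint pairs. No run strictly between the two runs of a pair has their color. To each pair $x<y$ we assign a number $n_{xy}$, in such a way that $\sum n_{xy}\le2N$.

For swaps, put

$$n_{xy}=\min\{w_x,w_y\}\sum_{x<u<y}w_u.$$

In $S_1$, the leader of an intermediate run $u$ lies before both leaders of the pair or after both. So $w_xw_u$ or $w_uw_y$ is a term of $N$. Each term is used by at most two pairs, namely those containing one of its two runs.

For moves, suppose first that a run of the pair has its leader in $M$, and let $Z_{xy}$ consist of one such run. Otherwise let $Z_{xy}$ consist of all runs strictly between $x$ and $y$. These runs have their leaders in $M$, since a leader outside $M$ would lie between the two leaders in $S_1$ and would have their color. In particular, pairs of the second kind span disjoint ranges of runs. Let $n_{xy}$ be the total size of the runs in $Z_{xy}$. Each run lies in at most two sets $Z_{xy}$, so again $\sum n_{xy}\le2N$.

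Give the pair the weight

$$\psi_{xy}=w_x\delta(\nu_x,\mu_x)+w_y\delta(\nu_y,\mu_y)+\lambda n_{xy}.$$

The weights sum to at most $2\Psi$. Select the $h_2-k=a(h_2-h_1)$ lightest pairs. Their total weight is at most $4a\Psi$.

*Merging.* Each selected pair becomes one segment, with representative $\mu_x=\mu_y$. The other runs remain segments, so there are $k$ segments in all. We claim that they can be made contiguous with at most $2\sum n_{xy}$ operations beyond those of $S_2$, where the sum is over the selected pairs.

For moves, take out all runs in the sets $Z_{xy}$ of the selected pairs. What is left of each new segment is contiguous. Reinsert each removed element into its segment, placing segments that were entirely removed at the end.

For swaps, in each selected pair the smaller run travels to the larger one, with ties broken arbitrarily. Let $s(x)$ be the destination of a travelling run $x$, and let $s(x)=x$ for the other runs. Order the runs by $s$, keeping the order within each pair. If runs $x<u$ become inverted, then $s(u)<s(x)$, and one of the following holds:

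$$x<s(u)<s(x),\qquad s(u)<s(x)<u,\qquad x<u<s(x).$$

In each case one of the two runs travels over a run $v$, where $v$ is either the other run or its destination. Thus $v$ is at least as large as the other run. Charge the $w_xw_u$ inversions to the term for $v$ in the number $n_{\cdot\cdot}$ of the travelling run's pair. Each term is charged at most twice, once for $v$ and once for its partner. This proves the claim.

Finally, apply (3.1) to the elements whose representative has changed. We get

$$\Phi(S)\le2^{p-1}\Phi(S_2)+2^p\cdot4a\Psi=O\bigl(\Phi(S_2)+a\,\Phi(S_1)\bigr).$$

Since $1-a\ge1/2$, the lemma follows. □

### 5.4 The complete algorithm

We may assume that $k<n$ and that the points are not all equal. Let $\delta_{\min}$ and $\delta_{\max}$ be the least positive and the largest value of $\delta(t_i,t_j)$.

**Theorem 5.1.** *For every fixed integer $p\ge1$ there is a constant $\beta_0\ge1$ with the following property. For either operation and every rational $\lambda>0$, a discrete solution $S$ with $h(S)\le k$ and $\Phi(S)\le\beta_0\Phi^*$ can be computed in deterministic polynomial time.*

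*Proof.* If $\Phi^*=0$, ordinary segmentation finds an optimal solution. Otherwise $\min\{\lambda,\delta_{\min}\}\le\Phi^*\le n\delta_{\max}$. We try polynomially many powers of two for $U$ and keep the best output with at most $k$ segments. So we may assume that

$$684\,\omega\,\Phi^*\le U\le1368\,\omega\,\Phi^*.$$

Compute $S_z$ for $z=iU/n$, where $i=0,\dots,2n$. At $z=0$ there are $n>k$ segments. At $z=2U$, inequality (5.6) gives $0\le U+2U(k-h(S_z))$, so there are at most $k$ segments. Hence there are consecutive prices $z_2$ and $z_1=z_2+U/n$ whose solutions have $h_2>k$ and $h_1\le k$ segments.

With $a$ as in Lemma 5.7, we have $a(k-h_1)=(1-a)(h_2-k)$. Averaging (5.6) gives

$$a\,\Phi(S_{z_1})+(1-a)\,\Phi(S_{z_2})\le92\,\omega\,\bigl(U+(z_1-z_2)\,a\,(k-h_1)\bigr)\le184\,\omega\,U.$$

Apply Lemma 5.7 to these two solutions. □

Our main result follows by choosing $\lambda$ to balance the two terms of $\Phi$.

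**Theorem 5.2.** *For every fixed integer $p\ge1$ there is a constant $\beta$ with the following property. For swaps and for moves, and in any metric space, a deterministic polynomial-time algorithm finds a solution $S$ with*

$$h(S)\le k,\qquad\mathrm{ops}(S)\le\beta\,C,\qquad\mathrm{err}(S)\le\beta\cdot\mathrm{OPT}(k,C).$$

*Proof.* Let $e^*\le2^p\,\mathrm{OPT}(k,C)$ be the optimum of Problem 1 over discrete solutions. For $C=0$, ordinary segmentation attains $e^*$. For $C\ge1$, apply Theorem 5.1 with

$$\lambda C=2^i\,\delta_{\min}/(2\beta_0),\qquad i=0,1,\dots,$$

until $\lambda C$ exceeds $n\delta_{\max}$. Among the outputs with at most $2\beta_0C$ operations, return one with least error. In every run, $\Phi^*\le e^*+\lambda C$.

If $e^*>0$, then $\delta_{\min}\le e^*\le n\delta_{\max}$, so some run has $e^*\le\lambda C\le2e^*$. Its output has $\Phi\le2\beta_0\lambda C$. It therefore uses at most $2\beta_0C$ operations and has error at most $4\beta_0e^*$.

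If $e^*=0$, the first run has $\Phi\le\beta_0\lambda C=\delta_{\min}/2$. Its output uses at most $\beta_0C$ operations. It is discrete and has error below $\delta_{\min}$, so its error is zero.

Take $\beta=2^{p+2}\beta_0$. □

If the budget is strict, the slack can be placed on the number of segments instead.

**Corollary 5.1.** *In the setting of Theorem 5.2, one can compute in polynomial time a solution with at most $C$ operations and error $O(\mathrm{OPT}(k,C))$. It has at most $2k$ segments in the case of moves, and $O(k\log n)$ segments in the case of swaps.*

*Proof.* For moves, use dynamic programming, in the manner of [12], to delete at most $C$ elements and cut the rest into at most $k$ segments with least discrete error. The state consists of the prefix length, the numbers of segments and deletions so far, and the current representative. The resulting error is at most $e^*$.

The deleted elements have a $k$-clustering of error at most $e^*$, obtained by restricting an optimal discrete solution. Theorem 5.2, applied to them with budget $n$, finds one of error $O(e^*)$. Move these clusters to the end of the sequence.

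For swaps, start from the solution of Theorem 5.2 and put $\eta=1/(4\beta)$. Regard each segment $P$ as a set of input positions. For $j\in P$, let $\gamma(j)$ be the number of non-members between $j$ and the median $r_P$. Then $\sum_{j\in P}\gamma(j)=g(P)$, and Lemma 5.1 gives $\sum_Pg(P)\le2\beta C$.

Split $P$ into the class with $\gamma=0$ and, on each side of $r_P$, the classes with $(1+\eta)^i\le\gamma<(1+\eta)^{i+1}$. There are $O(\log n)$ nonempty classes, and each keeps the representative of $P$, so the error does not change.

The smallest interval containing a class $P'$ has at most $\eta\min_{j\in P'}\gamma(j)$ positions outside $P'$. Hence $g(P')\le\eta\sum_{j\in P'}\gamma(j)$. By Lemma 5.1, listing all classes by their medians takes at most $2\eta\cdot2\beta C=C$ swaps. □

## 6 Conclusions

Unless P = NP, segmentation with rearrangements has no finite approximation ratio when both the budget and the number of segments are nearly exact. We have shown that a constant-factor increase of the budget alone yields a constant ratio, for both operations and in every metric space. For moves this is optimal up to the values of the constants.

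For swaps, our lower bound excludes only an additive slack. We leave open whether $(1+\varepsilon)C$ swaps suffice for a ratio depending only on $\varepsilon$, and whether the logarithm in Corollary 5.1 is needed. It would also be useful to find an algorithm with constants and running time suitable for real data.
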